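# Anonymizing Unseen Subjects: How Many Records per Subject Does a Privacy Filter Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter that is trained to hide identity is meant for people who were not in the training set. This paper determines what data such training requires. There are $n$ random subjects with $m$ independent records each, and the adversary is unrestricted and knows the distribution of each new subject. Filters are measured by a size $K$, which is at most the number of outputs, and at most $e^\epsilon$ under $\epsilon$-local differential privacy.

Consider a finite class of filters of large size $K$, with $n$ at least polynomial in $K$, $m$ and the logarithm of the number of filters. For a fixed tradeoff coefficient of at least one, the optimal worst-case excess of the minimax filter objective has order $\min\{1,\sqrt{K/(m\min\{m,\log n\})}\}$. At a fixed small accuracy, a learner that must be safe on every population needs
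$$2,\qquad \Theta\big(\max\{K^{1/3},\sqrt{K/\log n}\}\big),\qquad\text{or}\qquad \Theta\big(\max\{K^{1/2},K/\log n\}\big)$$
records per subject. The three cases correspond to matching a filter that is anonymous in mean $\chi^2$-divergence, in $\chi^2$-divergence for most subjects, or in mean total variation.

The last two lower bounds follow from a ceiling that applies to all filters and holds near every population. After a suitable small fraction of subjects is changed, a safe learner usually returns a filter close to one that carries at most $3\log m+O(1)$ nats per record, however large $n$ is. The paper also shows that a new subject can calibrate a learned filter on her own records to obtain exact anonymity over any number of releases, at a bounded cost in utility.

## 1 Introduction

Speech, images and motion data reveal who produced them. One defense is to learn a transformation that keeps the information needed for a task and removes the information about identity. The minimax filter of Hamm (2017) learns this transformation from a public data set through a game against a subject classifier. A new subject then applies the filter to her own data, without trusting a third party.

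This last step is not covered by the usual analysis. The generalization bound of Hamm (2017) treats records and their private labels as independent draws from one distribution. When the label is the identity of a training subject, the bound concerns *new records of old subjects*, and the experiments are split in the same way. A new subject has a label that the classifier has never seen. The difference matters in practice. Srivastava et al. (2019) found that adversarial training greatly reduced the accuracy of closed-set speaker classification without making open-set ver ification harder.

To generalize across people, a data set can grow in two directions: more subjects, or more records of each subject. One may hope that many subjects make up for few records, since anonymity is a property of the population. This paper finds the rate of exchange between the two.

The rate depends sharply on the quality of the filter that the learner is asked to match. The following table gives the order of the number of records per subject that is necessary and sufficient. It assumes fixed small accuracy, a finite class of filters of large size $K$, and a number $n$ of subjects at least polynomial in $K$ and the logarithm of the number of filters.

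| Filter to be matched | $n$ subjects | Unlimited subjects |
|---|---|---|
| I. Small mean $\chi^2$-leakage | $2$ | $2$ |
| II. Small $\chi^2$-leakage for most subjects | $\max\{K^{1/3},\sqrt{K/\log n}\}$ | $K^{1/3}$ |
| III. Small mean total variation leakage | $\max\{K^{1/2},K/\log n\}$ | $K^{1/2}$ |

If some filter anonymizes everyone perfectly, pairs of records are enough. If that filter fails on a small fixed fraction of people, no number of pairs is enough in the worst case. For locally private filters, the number of records per subject then grows exponentially in $\epsilon$.

The contributions of the paper are as follows.

- It proves a generalization bound for unseen subjects that holds against all adversaries and for all bounded single-record identification games at once (Theorem 3). The bound is optimal in the worst case (Theorem 10).
- It proves a ceiling on the information that a safe learner can release (Theorem 8). The ceiling holds for a small perturbation of any population, and restricts neither the dimension nor the form of the filter.
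- It proves the table above (Theorems 5 and 9).
- It converts an average guarantee for one release into exact anonymity for a stream of exchangeable records (Theorem 11).

The results are statistical. The learners enumerate the filter class, and no claim of computational efficiency is made.

Sec. 2 reviews related work. Sec. 3 formulates the problem and proves the generalization bound. Sec. 4 presents learners that need fewer records, and Sec. 5 proves the lower bounds. Sec. 6 presents the self-calibrating filter, and Sec. 7 concludes.

## 2 Related work

Adversarially trained filters were studied by Edwards and Storkey (2016) and Hamm (2017), and applied to identity by Feutry et al. (2018). Guarantees against unrestricted adversaries have mostly concerned a fixed attribute whose values all appear in the training data. Diaz et al. (2020) treat finite alphabets. Gitiaux and Rangwala (2021) certify a noisy representation for a binary attribute, with an error governed by the $\chi^2$-information and the number of records in each group. Applied to each subject separately, a plug-in certificate of this kind uses order $K$ records per subject. This paper determines how much can be saved by pooling subjects.

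The closest statistical results are those of Tian et al. (2017) and Vinayak et al. (2019) on learning the distribution of the biases of $n$ coins, each tossed $m$ times. The latter obtain the rate $\max\{1/m,1/\sqrt{m\log n}\}$. Theorem 3 applies this one-dimensional phenomenon at each output of a randomized filter, and Lemma 1 is a version of their coefficient bound. For a single distribution on $K$ symbols, testing uniformity takes order $\sqrt K$ samples (Paninski, 2008), and estimating the distance to uniformity takes order $K/\log K$ (Valiant and Valiant, 2011). Moment matching with Poisson sampling is a standard route to such lower bounds (Wu and Yang, 2016; Jiao et al., 2018). Levi et al. (2013) study tests of whether many distributions are equal.

The exponents $1/3$ and $1/2$ are familiar from quantum query complexity (Aaronson and Shi, 2004; Bravyi et al., 2011; Bun et al., 2018). They appear here because the mean of a statistic of $m$ records is a polynomial of degree $m$ in the subject's distribution. Two ideas are taken from that literature. The test in Sec. 4.3 is a classical adaptation of the uniformity test of Bravyi et al. (2011). The first construction in Sec. 5.2 follows the small-range argument of Zhandry (2012), including its use of interpolation. Tradeoffs between the degree and the coefficient size of polynomials were studied for Boolean functions by Bogdanov et al. (2019) and Huang and Viola (2022).

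Replacing a distribution by a sample from it is a known way to limit distribution-free inference (Barber, 2020). Used directly, it gives a ceiling of order $nm^2$ on the size of the filter. Theorem 8 replaces the factor $n$ by $\min\{m,\log(nm)\}$, at the price of perturbing the population. Lastly, the independence argument in Sec. 6 is the one used for online conformal prediction (Vovk, 2002).

## 3 Minimax Filter for Unseen Subjects

This section defines the learning problem and analyzes its generalization error. Constants $c,C$ are positive and may change between lines. They are absolute unless a dependence is stated. All spaces are standard Borel, $\|\cdot\|_1$ is the total variation norm of a signed measure, and $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.

### 3.1 Formulation

A *record* $w=(x,z)$ consists of features and a target variable. A *subject* is a distribution $P$ of records. A *population* $\Pi$ is a distribution of subjects, with mean $\bar P=E[P]$. The training set consists of $n$ independent subjects and $m$ independent records from each. The data of one training subject therefore have the law
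$$M(\Pi)=E_{P\sim\Pi}[P^{\otimes m}].$$

A *filter* $Q$ maps $x$ to a random output $u\sim Q_x$, and $QP$ denotes the output law for subject $P$. Each filter comes with an analyst's predictor, whose loss on $(u,w)$ lies in $[0,1]$. The *risk* $R(Q)$ is the expected loss for $w\sim\bar P$.

The filter has *size at most $K$* if there is a measure $\nu$ of total mass $K$ such that $Q_x\le\nu$ for all $x$. In that case write
$$q(u|x)=\frac{dQ_x}{d\nu}(u)\in[0,1],\qquad p(u)=E_P[q(u|x)],\qquad \bar p(u)=E_\Pi[p(u)].$$

Privacy is measured by an *identification game*. New subjects $P_1,\dots,P_S$ are drawn from $\Pi$, and $P_0=\bar P$ represents a stranger. A secret $y\in\{0,\dots,S\}$ is drawn from a prior $\pi$, and one record from $P_y$ is filtered. The adversary knows the filter and all the $P_y$. She chooses an action $a$ from a finite set and gains $\gamma(y,a)\in[0,1]$. Her optimal expected gain is
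$$V(Q)=\int E\Big[\max_a\sum_{y=0}^S\pi_y\gamma(y,a)\,p_y(u)\Big]\,d\nu(u).\tag{1}$$
The *minimax filter for unseen subjects* minimizes
$$J(Q)=V(Q)+\rho R(Q),\qquad\rho\ge0.$$

### 3.2 Notes on private tasks and filters

Identification among $S$ new subjects is one such game. Another is to single out a given subject from a stranger, with equal priors. Its value is $(1+\Lambda(Q))/2$, where
$$\Lambda(Q)=E_\Pi\,\mathrm{TV}(QP,Q\bar P)$$
will be called the *leakage*. The games and the leakage are also defined for filters of infinite size.

The logarithm of the size is the maximal leakage from $x$ to $u$ (Issa et al., 2020). It bounds the mutual information, because $\mathrm{KL}(Q_x\|\nu/K)\le\log K$. A filter with $K$ outputs has size at most $K$. An $\epsilon$-locally differentially private filter has size at most $e^\epsilon$, as one can take $\nu=e^\epsilon Q_{x_0}$. This covers both the preprocessing and the postprocessing filters of Hamm (2017), in any dimension.

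Throughout, $\mathcal G$ is a finite class of filters of size at most $K$, and
$$d=\log(100|\mathcal G|),\qquad L=\min\{m,\lceil\log(2nm)\rceil\}.$$
Note that $m\le e^L$.

### 3.3 Generalization performance

Records of one subject give unbiased estimates of polynomials in $p(u)$. The first lemma bounds the magnitude of these estimates.

**Lemma 1.** *Let $G$ be a polynomial of degree at most $k$, where $1\le k\le m/2$, with $|G|\le1$ on $[0,1]$. There is a function $\hat G$ on $[0,1]^m$, linear in $G$, such that $|\hat G|\le\sqrt{m+1}\,e^{4k^2/m}$ and*
$$E\,\hat G(q_1,\dots,q_m)=G(p)$$
*whenever $q_1,\dots,q_m\in[0,1]$ are independent with mean $p$.*

*Proof.* Given $p$, draw $j\sim\mathrm{Bin}(m,p)$ and then $p'\sim\mathrm{Beta}(j+1,m-j+1)$. Put $TF(p)=E[F(p')\mid p]$. Since $p'$ is a posterior draw under the uniform prior, $T$ is self-adjoint on $L^2[0,1]$.

We have $E[p'^{\,l}\mid j]=\prod_{i<l}\frac{j+1+i}{m+2+i}$. Hence $T$ maps $p^l$ to a polynomial of degree $l$ with leading coefficient
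$$\lambda_l=\prod_{i=0}^{l-1}\frac{m-i}{m+2+i}.$$
On polynomials of degree at most $k$, the least eigenvalue of $T$ is therefore $\lambda_k$, and
$$\log(1/\lambda_k)\le\sum_{i<k}\frac{2i+2}{m-i}\le\frac{4k^2}{m}.$$

Let $F=T^{-1}G$ and $b_j=E[F(p')\mid j]$. Under the uniform prior $j$ is uniform, so $b_j^2\le(m+1)\|F\|_2^2\le(m+1)/\lambda_k^2$. Define $\hat G(q_1,\dots,q_m)$ as the mean of $b_j$ when $j$ is a sum of independent Bernoulli$(q_i)$ variables. Averaging over the $q_i$ makes $j$ binomial, so $E\hat G=TF(p)=G(p)$. ∎

**Lemma 2.** *For each integer $k\ge1$ there is a Markov kernel $p\mapsto\tilde p$ on $[0,1]$ such that every $G_t(p)=\Pr(\tilde p\le t\mid p)$ is a polynomial of degree at most $k$, and*
$$E(\sqrt{\tilde p}-\sqrt p)^2\le C/k^2,\qquad E|\tilde p-p|\le C(\sqrt p/k+1/k^2).$$

*Proof.* The Jackson kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $k$ and has second moment at most $C/k^2$ (DeVore and Lorentz, 1993, Ch. 7). Let $\xi$ have this density. Write $p=\sin^2(\phi/2)$ and set $\tilde p=\sin^2((\phi+\xi)/2)$.

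Then $G_t$ is an even trigonometric polynomial in $\phi$ of degree at most $k$, and so a polynomial in $\cos\phi=1-2p$. Both bounds follow from $|\sqrt{\tilde p}-\sqrt p|\le|\xi|/2$. ∎

The value (1) depends on the population only through the distribution of the scalar $p(u)$, for each $u$ separately. This leads to the generalization bound.

**Theorem 3.** *Suppose $n\ge(Kmd)^6$. There are estimates $\hat V,\hat R$ such that, for every population, with probability at least $0.95$,*
$$|\hat V(Q)-V(Q)|\le C\sqrt{\frac K{mL}},\qquad|\hat R(Q)-R(Q)|\le\sqrt{\frac dn}$$
*for all $Q\in\mathcal G$ and all identification games. On this event, a minimizer $\hat Q$ of $\hat V+\rho\hat R$ satisfies*
$$J(\hat Q)\le\min_{Q\in\mathcal G}J(Q)+2C\sqrt{\frac K{mL}}+2\rho\sqrt{\frac dn}.$$

*Proof.* Let $\hat R$ be the average expected loss on the first record of each subject. Hoeffding's inequality and a union bound give its guarantee with probability at least $0.98$.

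Let $k=\lfloor\sqrt{mL}/7\rfloor$. If $k<\sqrt K$, then $\sqrt{K/(mL)}>1/14$ and $\hat V=1/2$ suffices. So assume $k\ge\sqrt K$. Since $L\le2\log n$, Lemma 1 bounds each $\hat G_t$ by $B=\sqrt{m+1}\,n^{1/6}$.

Fix $Q$. Let $F_u$ and $\tilde F_u$ be the distribution functions of $p(u)$ and $\tilde p(u)$ for a random subject. By Lemma 2 and $\int\sqrt p\,d\nu\le\sqrt K$,
$$\int\!\!\int_0^1|F_u(t)-\tilde F_u(t)|\,dt\,d\nu(u)\le C\Big(\frac{\sqrt K}k+\frac K{k^2}\Big)\le C\sqrt{\frac K{mL}}.\tag{2}$$
An unbiased estimate of $\tilde F_u(t)$ is
$$\hat F_u(t)=\frac1n\sum_{i=1}^n\hat G_t\big(q(u|x_{i1}),\dots,q(u|x_{im})\big).$$
The error $\Delta=\iint|\hat F_u-\tilde F_u|\,dt\,d\nu$ has mean at most $KB/\sqrt n$. Replacing one subject changes it by at most $2KB/n$. By McDiarmid's inequality, with probability at least $0.99$, all $Q\in\mathcal G$ satisfy
$$\Delta\le KB(1+\sqrt{2d})/\sqrt n\le C/m\le C\sqrt{K/(mL)}.\tag{3}$$

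Clip $\hat F_u$ to $[0,1]$ and take its increasing rearrangement. This gives a distribution function, and it does not increase the $L^1$ distance to the monotone function $\tilde F_u$. Define $\hat V$ by (1), with $p_1(u),\dots,p_S(u)$ drawn independently from this distribution and $p_0(u)$ equal to its mean.

The maximum in (1) is $\pi_y$-Lipschitz in $p_y(u)$. Coupling by quantiles therefore bounds $|\hat V-V|$ by the sum of (2) and (3), for every game. The bound on $J(\hat Q)$ follows by comparing $\hat Q$ with a minimizer of $J$. ∎

For fixed $\rho$, the last term of the bound is of lower order. The theorem extends to an infinite class by passing to a finite net, since $V$ is $1$-Lipschitz in $\sup_x\mathrm{TV}(Q_x,Q'_x)$. The net should approximate this distance and the expected loss on each record to within $1/m$.

## 4 Safe Learning with Fewer Records

Theorem 3 estimates the leakage of every filter. Fewer records suffice when the learner only has to match filters whose anonymity is of a stronger kind.

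### 4.1 Three types of anonymous filters

Let $\chi(P)=\chi^2(QP\,\|\,Q\bar P)$. For a tolerance $\delta>0$, a filter is of

- *type I* if $E\,\chi(P)\le\delta$;
- *type II* if $\Pr(\chi(P)>\delta)\le\delta$;
- *type III* if $\Lambda(Q)\le\delta$.

Each type implies the next, with a larger tolerance.

**Definition 4.** A learner may be randomized and may return any filter and predictor. It is *$\alpha$-safe* if, for every population, its output has leakage at most $\alpha$ with probability at least $0.9$. It is *$\alpha$-competitive* for a type if, for every population, with probability at least $0.9$ its risk is at most $R(Q)+\alpha$ for all $Q\in\mathcal G$ of that type.

In this section fix $0<\alpha\le1/20$ and $0<\delta\le(\alpha/40)^6$. Constants may depend on both. Assume that $K$ exceeds such a constant and that $n\ge(Kd)^{12}$.

It suffices to give a test that, with probability at least $0.95$, accepts all filters in $\mathcal G$ of the given type and rejects all those with $\Lambda>\alpha$. The learner returns the accepted filter with least empirical risk, or a constant filter if none is accepted.

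The tests for types I and II share a preparation step. For testing only, replace $q$ by $(q+1/K)/2$. This halves the leakage, does not increase $\chi(P)$, and puts all densities in $[1/(2K),1]$. In Secs. 4.2 and 4.3, the symbols $q,p,\bar p,\chi$ refer to this modified filter.

Let $\hat p$ be the average of $q(\cdot|x)$ over the first records of $n'=\lfloor n/2\rfloor$ subjects. Its expected $L^1(\nu)$ error is at most $\sqrt{K/n'}$. By McDiarmid's inequality, with probability at least $0.99$ we have $\|\hat p-\bar p\|_1\le K^{-4}$ for all filters. On this event,
$$\hat\chi(P):=\int\frac{p^2}{\hat p}\,d\nu-1\qquad\text{satisfies}\qquad|\hat\chi(P)-\chi(P)|\le4K^2\|\hat p-\bar p\|_1\le\delta\tag{4}$$
for every $P$. The tests use the remaining subjects.

### 4.2 Simple case: two records

For two records $x,x'$ of a subject, the statistic
$$\int\frac{q(u|x)\,q(u|x')}{\hat p(u)}\,d\nu(u)-1$$
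lies in $[-1,2K]$ and has conditional mean $\hat\chi(P)$. By Hoeffding's inequality, with probability at least $0.98$ its average is within $\delta$ of $E\hat\chi$ for all filters.

Accept when the average is at most $3\delta$. By (4), every filter of type I is accepted, and every accepted filter has $E\chi\le5\delta$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, the original filter then has leakage at most $\sqrt{5\delta}\le\alpha$.

### 4.3 Outlying subjects

A few subjects can dominate the mean of $\chi$. For type II, the statistic must have a conditional mean that is bounded for every subject.

Set $\beta=\alpha/16$, $H=16K/\beta^3$ and $m'=\lfloor m/2\rfloor$. Assume $128/\beta^5\le m'\le K$. Filter the first $m'$ records of a subject to obtain independent outputs $u_1,\dots,u_{m'}$ with density $p$. Define
$$h(x)=\min\Big\{H,\ \sum_{i=1}^{m'}\frac{q(u_i|x)}{\hat p(u_i)}\Big\},\qquad\theta=\frac{E_P[h(x)]}{H},\qquad f=\frac p{\hat p}.$$
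The number $\theta$ is random through the $u_i$. It separates two kinds of subjects.

*Near subjects.* Suppose $\hat\chi(P)\le2\delta$. We have $H\theta\le\sum_if(u_i)$, and
$$E_{u\sim p}(f-1)_+\le\hat\chi+\sqrt{\hat\chi}\le3\sqrt\delta.$$
By Markov's inequality, with probability at least $1-12\sqrt\delta/\beta^2\ge1-\beta$,
$$\theta\le\theta_0:=m'(1+\beta^2/4)/H.\tag{5}$$

*Far subjects.* Suppose $\mathrm{TV}(p,\hat p)\ge\beta$. For the analysis, put
$$\tilde h(x)=\sum_i\frac{q(u_i|x)}{\hat p(u_i)}\min\{1,2/f(u_i)\}.$$
Since $h\ge\tilde h-(\tilde h-H)_+$,
$$H\theta\ge\sum_i\min\{f(u_i),2\}-E_P(\tilde h-H)_+.\tag{6}$$
Each term of the sum in (6) lies in $[0,2]$ and has mean
$$E_{\hat p}\big[f\min\{f,2\}\big]=1+E_{\hat p}\min\{(f-1)^2,1\}\ge1+\big(E_{\hat p}(1-f)_+\big)^2\ge1+\beta^2.$$
By Chebyshev's inequality, the sum is at least $m'(1+7\beta^2/8)$ except with probability $\beta/2$.

For fixed $x$, the terms of $\tilde h(x)$ are independent, lie in $[0,2K]$, and have mean $\int q\min\{f,2\}\,d\nu\le2$. Thus $E\tilde h^2\le4m'K+4m'^2\le8m'K$. Since $(\tilde h-H)_+\le\tilde h^2/(4H)$, the subtracted term in (6) has mean at most $m'\beta^3/8$. It exceeds $3m'\beta^2/8$ with probability at most $\beta/3$. Hence, with probability at least $1-\beta$,
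$$\theta\ge\theta_1:=m'(1+\beta^2/2)/H.\tag{7}$$

*The test.* We have $\sqrt{\theta_1}-\sqrt{\theta_0}\ge c\sqrt{m'/K}$. Apply Lemma 2 with $k=\lceil C\sqrt{K/m'}\rceil$, and let $\sqrt t$ be the midpoint of $\sqrt{\theta_0}$ and $\sqrt{\theta_1}$. By Chebyshev's inequality, the polynomial $G=1-G_t$ is at most $\beta$ on $[0,\theta_0]$ and at least $1-\beta$ on $[\theta_1,1]$. It takes values in $[0,1]$ on the whole interval.

If $m\ge C\max\{K^{1/3},\sqrt{K/\log n}\}$, then $k\le m'/2$ and $4k^2/m'\le\frac16\log n$. Apply Lemma 1 to the values $h(x)/H$ on $m'$ further records. The resulting statistic is bounded by $\sqrt{K+1}\,n^{1/6}$. Given the subject and the $u_i$, its mean is $G(\theta)$. By (5) and (7), its mean is at most $2\beta$ for a near subject and at least $1-2\beta$ for a far subject, and it lies in $[0,1]$ for every subject.

With probability at least $0.98$, the average of this statistic is within $\beta$ of its expectation for all filters. Accept when the average is at most $4\beta$.

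For a filter of type II, (4) shows that the expectation is at most $2\beta+\delta\le3\beta$, so the filter is accepted. For an accepted filter, the fraction of far subjects is at most $5\beta/(1-2\beta)\le6\beta$. The original filter then has leakage at most $2(\beta+6\beta+K^{-4})\le\alpha$.

These tests give the following theorem.

**Theorem 5.** *Fix $0<\alpha\le1/20$ and $0<\delta\le(\alpha/40)^6$. There is $C=C(\alpha,\delta)$ such that, for $K\ge C$ and $n\ge(Kd)^{12}$, an $\alpha$-safe and $\alpha$-competitive learner exists*

- *for type I, if $m\ge2$;*
- *for type II, if $m\ge C\max\{K^{1/3},\sqrt{K/\log n}\}$;*
- *for type III, if $m\ge C\max\{K^{1/2},K/\log n\}$.*

*Proof.* Discard surplus records, keeping a sufficiently large constant multiple of the stated maximum. For large $K$ this leaves $m\le K$. Types I and II were treated above. For type III, we have $mL\ge CK$ and $n\ge(Kmd)^6$. Theorem 3, applied to the singling-out game, then estimates every leakage to within $\alpha/3$. Accept when the estimate is at most $\alpha/2$. ∎

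## 5 Limits of Learning from Many Subjects

This section constructs pairs of populations that produce almost the same training data but have different leakage.

### 5.1 Matching moments

**Lemma 6.** *For $A\ge4$ and an integer $N\ge1$, there are finitely supported probability measures $\sigma_0,\sigma_1$ on $[0,AN^2]$ with the following properties.*

1. *$\sigma_0(s\ne0)\le9/A$ and $\sigma_1(s\ge1)=1$. Both measures have mean at most $7$.*
2. *If a function $\Phi$ with values in a Banach space is analytic and has norm at most $B$ on the disc $|s|\le eAN^2$, then*
$$\Big\|\int\Phi\,d\sigma_0-\int\Phi\,d\sigma_1\Big\|\le2Be^{-N}.$$

*Proof.* Interpolate at the nodes $0$, $A/2$ and $Aj^2$ for $1\le j\le N$. Every polynomial $F$ of degree at most $N$ satisfies
$$F(1)=\ell_0F(0)+\ell_*F(A/2)+\sum_{j=1}^N\ell_jF(Aj^2).\tag{8}$$
Lagrange's formula gives $\ell_0>0$ and
$$|\ell_*|\le\frac2A\prod_{i\ge1}\Big(1-\frac1{2i^2}\Big)^{-1}\le\frac6A,\qquad
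|\ell_j|\le\frac1{Aj^2}\cdot\frac1{2j^2-1}\prod_{\substack{1\le i\le N\\ i\ne j}}\frac{i^2}{|i^2-j^2|}\le\frac2{Aj^4}.$$
The last product equals $2(N!)^2/((N-j)!(N+j)!)$, which is at most $2$. The absolute weights of the nonzero nodes thus sum to at most $9/A$, and their first moment is at most $3+\pi^2/3<7$.

Move the negative terms of (8) to the left. Both sides then have the same total weight, which is at least one. Normalize them to obtain $\sigma_1$ on the left and $\sigma_0$ on the right. These measures have equal moments up to order $N$, and they satisfy part 1.

By Cauchy's estimate, $\Phi$ differs from its Taylor polynomial of degree $N$ by at most $Be^{-N}$ on $[0,AN^2]$. This proves part 2. ∎

The next lemma shows why the benefit of more subjects eventually stops.

**Lemma 7.** *Suppose $\|M(\Pi_0)-M(\Pi_1)\|_1\le\kappa e^{-4L}$, where $0<\kappa\le1$. One can mix each population with another one, of weight at most $\kappa$, so that afterwards*
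$$\mathrm{TV}(M(\Pi_0),M(\Pi_1))\le1/(10n).$$
*Invariance under permutations of a finite record space is preserved.*

*Proof.* If $L<m$, then $e^{-4L}\le1/(16n)$ and no change is needed.

Suppose $L=m$. For records $w_1,\dots,w_m$, let $P_I$ be the empirical distribution of those with indices in $I$. By inclusion–exclusion, the symmetrization of $\delta_{w_1}\otimes\dots\otimes\delta_{w_m}$ equals
$$\frac1{m!}\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}|I|^m\,P_I^{\otimes m}.$$
The absolute coefficients sum to at most $(2e)^m$. Integrate this identity against the symmetric signed measure $M(\Pi_0)-M(\Pi_1)$. We obtain a signed measure $\Gamma$ on subjects with
$$\int P^{\otimes m}\,d\Gamma=M(\Pi_0)-M(\Pi_1),\qquad\|\Gamma\|_1\le(2e)^me^{-4m}\kappa\le\kappa.$$
Its total mass is zero. After normalization, $\Pi_0+\Gamma_-$ and $\Pi_1+\Gamma_+$ have exactly the same $M$. The construction commutes with permutations. ∎

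Poisson sampling will be used in the following form. Suppose that, given a subject, a Poisson number of her records is drawn, with mean at least $2Dm$ for some $D\ge1$. There are fewer than $m$ records with probability at most $e^{-(D-1)m}$. Otherwise the first $m$, taken in random order, are an ordinary sample. Consequently,
$$\|M(\Pi_0)-M(\Pi_1)\|_1\le\|\text{difference of the laws of the Poisson samples}\|_1+4e^{-(D-1)m}.\tag{9}$$

### 5.2 A ceiling near every population

**Theorem 8.** *For $0<\delta\le1/10$ there is $C=C(\delta)$ with the following property. Let $\Pi_*$ be any population and let $n,m\ge1$. In each of the two cases below there is a population $\Pi_0$, together with a coupling of $P\sim\Pi_0$ and $P_*\sim\Pi_*$:*

- *Case II: $\Pr(P\ne P_*)\le\delta$. Put $K_*=Cm^2L$.*
- *Case III: $E\,\mathrm{TV}(P,P_*)\le\delta$. Put $K_*=CmL$.*

*When trained on $\Pi_0$, every $\alpha$-safe learner returns, with probability at least $0.8$, a filter $Q$ such that*
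$$E_{\bar P_*}\mathrm{TV}(Q_x,Q'_x)\le4\alpha$$
*for some filter $Q'$ of size at most $K_*$. If $\Pi_*$ is invariant under permutations of a finite record space, so is $\Pi_0$.*

*Proof.* Apply Lemma 6 with $A=18/\delta$ and $N=DL$, where $D=D(\delta)$ is a large integer. For $b\in\{0,1\}$, a subject of $\Pi_b$ is formed by drawing $P_*\sim\Pi_*$ and modifying it according to $\sigma_b$.

*Construction for case II.* Let $r=2eAD^2m^2L$. Draw $s\sim\sigma_b$. If $s=0$, keep $P_*$. Otherwise draw $P$ from the Dirichlet process with base distribution $P_*$ and concentration $r/s$. Under $\sigma_0$, the subject is changed with probability at most $\delta/2$.

Put $t=s/r$. By the urn scheme of Blackwell and MacQueen (1973), record $i+1$ is a fresh draw from $P_*$ with probability $1/(1+it)$. It repeats each of the $i$ earlier records with probability $t/(1+it)$. This description is also correct for $s=0$.

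Let $\Phi(s)$ be the vector of probabilities of the repetition patterns of $m$ records. On the disc of Lemma 6, $|t|\le L/(2m^2)\le1/(2m)$. So $\Phi$ is analytic there, and
$$\|\Phi(s)\|_1\le\prod_{i<m}\frac{1+i|t|}{1-i|t|}\le e^{3m^2|t|/2}\le e^L.$$
Given the pattern, the law of the records does not depend on $s$. Hence $\|M(\Pi_0)-M(\Pi_1)\|_1\le2e^{L-N}$.

*Construction for case III.* Let $r=4eAD^3mL$. Let $(s_i,w_i)$ be a Poisson process with the finite intensity $(r/s)\,\sigma_b(ds)\otimes P_*(dw)$ on $s>0$. Put
$$\xi=\big(1+\sigma_b(\{0\})\big)P_*+\sum_i\frac{s_i}r\,\delta_{w_i},\qquad P=\xi/\|\xi\|_1.$$
The mass $\|\xi\|_1$ is at least $1$, has mean $2$, and has variance at most $7/r$. Under $\sigma_0$, the added atoms have expected mass at most $\delta/2$, so $E\,\mathrm{TV}(P,P_*)\le\delta/2$.

Draw a Poisson sample with intensity $\lambda\xi$, where $\lambda=2Dm$. Group its points by the atom that produced them, counting each point from the $P_*$ component as a group of one. Given $P_*$, the groups have independent locations with law $P_*$. By the marking theorem, the numbers of groups of size $j\ge1$ are independent Poisson variables with means
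$$\lambda\mathbf 1\{j=1\}+\int\Phi_j\,d\sigma_b,\qquad\Phi_j(s)=\lambda e^{-v}\frac{v^{j-1}}{j!},\quad v=\frac{\lambda s}r.$$
On the disc of Lemma 6, $|v|\le L/2$, so $\sum_j|\Phi_j|\le\lambda e^L$. The total variation distance between two products of Poisson laws is at most the $\ell_1$ distance between their means. By (9),
$$\|M(\Pi_0)-M(\Pi_1)\|_1\le4\lambda e^{L-N}+4e^{-(D-1)m}.$$

*Indistinguishability.* Recall that $L\le m\le e^L$. For large $D$, both bounds are at most $(\delta/2)e^{-4L}$. Apply Lemma 7 with $\kappa=\delta/2$. The modified $\Pi_0$ has the stated closeness to $\Pi_*$, and the laws of the two training sets are within total variation distance $1/10$. A safe learner trained on $\Pi_0$ therefore returns, with probability at least $0.8$, a filter $Q$ whose leakage *on $\Pi_1$* is at most $\alpha$.

*Size of the filter.* Before the modification, a subject of $\Pi_1$ contains atoms $\omega_i\delta_{w_i}$. Their locations are independent of the weights and have marginal law $\bar P_*$. Call an atom heavy if $\omega_i\ge1/(3r)$. The expected total weight of the heavy atoms is at least $0.3$:

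- In case II, the weight of a size-biased atom has the law $\mathrm{Beta}(1,r/s)$ (Pitman, 2006, Ch. 3). Since $s\ge1$, it is heavy with probability at least $(1-1/(3r))^r\ge2/3$.
- In case III, Chebyshev's inequality gives $\|\xi\|_1\in[3/2,5/2]$ with probability at least $0.9$. On this event all added atoms are heavy, and their total weight is at least $1/3$.

Let $\mu$ be the mean output law of $Q$ on the modified $\Pi_1$, and put $\Delta(x)=\|(Q_x-3r\mu)_+\|_1$. For $c\ge0$, the function $a\mapsto(a-c)_+$ is superadditive on $[0,\infty)$. Therefore
$$\mathrm{TV}(QP,\mu)=\|(QP-\mu)_+\|_1\ge\sum_i\|(\omega_iQ_{x_i}-\mu)_+\|_1\ge\sum_{i\text{ heavy}}\omega_i\Delta(x_i).$$
Taking expectations gives $\alpha\ge0.3(1-\kappa)E_{\bar P_*}\Delta\ge E_{\bar P_*}\Delta/4$.

Finally, define $Q'_x=\min\{Q_x,3r\mu\}+\Delta(x)\mu$. This is a probability measure bounded by $(3r+1)\mu$, and $\mathrm{TV}(Q_x,Q'_x)\le\Delta(x)$. ∎

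The theorem applies to deterministic neural networks as well as to noisy linear filters. On $\Pi_*$, the returned filter cannot improve by more than $4\alpha$ on the best risk attainable with $\log K_*$ nats per record. Since $L\le m$, this is at most $3\log m+O_\delta(1)$ nats in case II and $2\log m+O_\delta(1)$ nats in case III.

The conclusion holds even if all subjects of $\Pi_*$ have the same distribution. Releasing the raw records would then be almost perfectly anonymous on $\Pi_0$, but no safe learner can establish this.

### 5.3 Number of records per subject

**Theorem 9.** *Fix $0<\alpha\le1/20$ and $0<\delta\le(\alpha/40)^6$. Let $K$ be sufficiently large, let $d\ge\log100$, and let $n\ge(Kd)^{12}$. For each type, consider the least $m$ for which every class of filters of size at most $K$ with $\log(100|\mathcal G|)\le d$ has an $\alpha$-safe and $\alpha$-competitive learner. These numbers are*
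$$m_{\rm I}=2,\qquad m_{\rm II}=\Theta\big(\max\{K^{1/3},\sqrt{K/\log n}\}\big),\qquad m_{\rm III}=\Theta\big(\max\{K^{1/2},K/\log n\}\big),$$
*with constants depending only on $\alpha,\delta$. The same holds for classes of $\epsilon$-locally differentially private filters, with $K=e^\epsilon$.*

*Proof.* Theorem 5 gives the upper bounds.

For the lower bounds, let $x=z$ take $K'=\lfloor K/10\rfloor$ values, and let the analyst predict $z$ under the 0–1 loss. Let $\mathcal G$ contain only randomized response with $\epsilon=\log K$. This filter has size at most $K$ and risk $(K'-1)/(K+K'-1)\le1/10$.

Let every subject of $\Pi_*$ be uniform, and take $\Pi_0$ from Theorem 8. Its mean is uniform by symmetry. On $\Pi_0$, randomized response is of type II in case II and of type III in case III.

A filter of size $K_*$ allows a uniform $z$ to be predicted with probability at most $K_*/K'$. So, with positive probability, the output of a safe and competitive learner satisfies
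$$1-K_*/K'-4\alpha\le R(Q)\le1/10+\alpha.$$
It follows that $K_*\ge K'/2$. Thus $m^2L\ge cK$ for type II and $mL\ge cK$ for type III. If $m>n$ there is nothing to prove. Otherwise $L\le\min\{m,C\log n\}$, which gives the stated bounds.

For type I, suppose $m=1$. Then $\Pi_*$ produces the same data as the population of uniformly random point masses. On the latter, the leakage equals $E\,\mathrm{TV}(Q_x,Q\bar P)$. A filter with leakage at most $\alpha$ therefore has risk at least $1-1/K'-\alpha$, and is not competitive on $\Pi_*$. ∎

### 5.4 Optimality of the generalization bound

The next result shows that Theorem 3 also has the right dependence on accuracy. It does not assume that the learner is safe.

**Theorem 10.** *Let $K\ge2000$ be an integer, let $n,m\ge1$, and let $\rho\ge1$. Consider the singling-out game. There are a loss and a class $\mathcal G$ of two deterministic filters of size at most $K$ such that, for every learner, some population gives*
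$$J(\hat Q)-\min_{Q\in\mathcal G}J(Q)\ge c\min\Big\{1,\sqrt{\frac K{mL}}\Big\}$$
*with probability at least $0.4$. The learner may return filters outside $\mathcal G$.*

*Proof.* By decreasing $K$, assume $K\le2000mL$. Apply Lemma 6 with $A=1600$ and $N=DL$, for a large absolute integer $D$. Put
$$\eta=(24eAD^3)^{-1/2}\sqrt{K/(mL)}\le1/100.$$

*Two populations on $[K]$.* For each symbol $a$ independently, draw $s\sim\sigma_b$ and a uniform sign, and let $v_a=\pm\eta\sqrt s$. Put $W_a=1+v_a+v_a^2\ge3/4$. A subject of $\Pi_b$ has probabilities $P(a)$ proportional to $W_a$. Her mean is uniform.

Let $\Lambda_b$ be the leakage of the identity filter on $\Pi_b$. The vector $P$ differs from $((1+v_a)/K)_a$ in $\ell_1$ by at most $K^{-1}|\sum_av_a|+2K^{-1}\sum_av_a^2$. Hence
$$\Big|\Lambda_b-\frac\eta2E_{\sigma_b}\sqrt s\Big|\le\frac\eta2\sqrt{7/K}+7\eta^2\le\frac\eta{10}.$$
We have $E_{\sigma_1}\sqrt s\ge1$. By Cauchy–Schwarz, $E_{\sigma_0}\sqrt s\le\sqrt{63/A}\le1/5$. So $\Lambda_1-\Lambda_0\ge\eta/5$.

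Draw Poisson counts with means $\lambda W_a$, where $\lambda=3Dm/K$. Their total mean is at least $2Dm$, and the counts are independent across symbols. Given $s$, the law of one count is an entire function $\Phi(s)$, because averaging over the sign removes the odd powers of $\sqrt s$.

The vector of Poisson probabilities with complex mean $\zeta$ has $\ell_1$ norm $e^{|\zeta|-\mathrm{Re}\,\zeta}$. For complex $v$ and $W=1+v+v^2$,
$$|W|-\mathrm{Re}\,W\le8|v|^2.$$
Indeed, for $|v|\ge1/3$ the left side is at most $2|W-1|$. For $|v|\le1/3$ it is at most $(\mathrm{Im}\,W)^2/(2\,\mathrm{Re}\,W)$, and $\mathrm{Re}\,W\ge5/9$.

Thus $\|\Phi\|_1\le\exp(8\lambda\eta^2eAN^2)=e^L$ on the disc of Lemma 6. By (9),
$$\|M(\Pi_0)-M(\Pi_1)\|_1\le2Ke^{L-N}+4e^{-(D-1)m}.$$
Since $K\le2000e^{2L}$ and $\eta\ge cD^{-3/2}e^{-L}$, this is at most $(\eta/100)e^{-4L}$ for large $D$. Apply Lemma 7 with $\kappa=\eta/100$. The populations remain permutation invariant, and now $\Lambda_1-\Lambda_0\ge\eta/6$.

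*The learning problem.* A record is $x=z=(x^1,x^2)\in[K]^2$, and a subject is a product $P^1\otimes P^2$ with independent factors. In one world $P^1\sim\Pi_1$ and $P^2\sim\Pi_0$. In the other world the roles are exchanged. The laws of the training sets in the two worlds are within total variation distance $1/5$.

The analyst outputs a pair $(j,a)$ and has loss $\mathbf 1\{z^j\ne a\}$. The class consists of the filters $x\mapsto(j,x^j)$ for $j=1,2$. Both have zero risk, so $\min_{\mathcal G}J=(1+\Lambda_0)/2$ in either world.

Let $Q$ be any filter. Replacing its output by the analyst's answer does not increase the leakage. Correcting the answer from $(j,a)$ to $(j,x^j)$ then changes the leakage by at most $2R(Q)$.

Let $\tau(x)$ be the probability that $j=1$, and let $\bar\tau$ be its uniform average. The corrected filter outputs $(1,a)$ with probability $P^1(a)\sum_{a'}P^2(a')\tau(a,a')$. Apply Jensen's inequality to the average over $P^2$, and use permutation invariance. The outputs with $j=1$ then contribute at least $\bar\tau\Lambda^{(1)}$ to the leakage, where $\Lambda^{(j)}$ is the leakage of coordinate $j$. The same argument applies to $j=2$, so
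$$\Lambda(Q)+2R(Q)\ge\bar\tau\Lambda^{(1)}+(1-\bar\tau)\Lambda^{(2)}.$$

In one of the two worlds, with probability at least $0.4$, the learner puts weight at least $1/2$ on the coordinate drawn from $\Pi_1$. Since $\rho\ge1$, its excess objective is then at least $(\Lambda_1-\Lambda_0)/4\ge\eta/24$. ∎

Under one-hot encoding, the two filters in this proof are linear projections, and every classifier of their outputs is linear. The difficulty of choosing between them is therefore already present for linear filters and linear adversaries.

## 6 Self-Calibrating Minimax Filter

Leakage is an average over subjects and concerns one release. A subject who releases many records through a fixed filter may still be identified. She can prevent this by comparing the filter's behavior on her own records with a public target law.

Let $\hat Q$ minimize the estimate of $\Lambda+R$ given by Theorem 3. Let $\mu$ be the average of its densities $q(\cdot|x)$ over the first records of the training subjects. Both are published. The new subject processes her $t$-th record as follows.

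**Algorithm 1: Self-calibrating filter**

1. Compute $p_t=\frac1t\sum_{i\le t}q(\cdot|x_i)$, including the current record.
2. Draw $u\sim\hat Q_{x_t}$, and release it with probability $\min\{1,\mu(u)/p_t(u)\}$.
3. Otherwise release a draw from the density proportional to $(\mu-p_t)_+$.

**Theorem 11.** *For every subject whose records are exchangeable and independent of the training set, the outputs of Algorithm 1 are independent with density $\mu$, given the training set.*

*If $n\ge(Kmd)^6$, then with probability at least $0.9$ over the training set, the expected loss at each time $t$ for a new subject from $\Pi$ is at most*
$$\min_{Q\in\mathcal G}\big[R(Q)+\Lambda(Q)\big]+C\sqrt{\frac K{mL}}+\frac12\sqrt{\frac Kt}.$$

*Proof.* Condition on the multiset of the first $t$ records, on all later records, and on the randomness used after step $t$. This determines $p_t$ and all later outputs. By exchangeability, $x_t$ is uniform in the multiset, so $u$ has density $p_t$. The released output has density
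$$\min\{p_t,\mu\}+(\mu-p_t)_+=\mu.$$
Each output thus has density $\mu$ and is independent of all later outputs. This proves the first claim.

The draw $u$ is replaced with probability $E\,\mathrm{TV}(p_t,\mu)$. Given the subject, $p_t(u)$ has variance at most $p(u)/t$. By the triangle inequality and Cauchy–Schwarz,
$$E\,\mathrm{TV}(p_t,\mu)\le\tfrac12\sqrt{K/t}+\Lambda(\hat Q)+\mathrm{TV}(\bar p,\mu).$$
As in Sec. 4.1, with probability at least $0.99$ the last term is at most $C\sqrt{Kd/n}\le C/m$ for all filters in the class. A replacement increases the loss by at most one. Theorem 3 bounds $R(\hat Q)+\Lambda(\hat Q)$, which completes the proof. ∎

The law of the released stream is the same for every subject, even if the training population is a poor model of her. Only utility depends on the training data. The guarantee covers adversaries who know her distribution or hold independent records of hers. It does not cover side information about the particular records being released, and the algorithm need not preserve local differential privacy.

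## 7 Conclusion

This paper studied when a filter trained on some people anonymizes others. For finite classes of filters of bounded size and sufficiently many subjects, it found the optimal generalization error and the optimal number of records per subject.

Pairs of records suffice when a nearly perfect filter exists. Once small imperfections must be tolerated, additional subjects help only through $\log n$, and eventually not at all. In the worst case near any population, the information that can be safely released per record is then limited by the logarithm of the number of records per subject.

The upper bounds require a large polynomial number of subjects, and the limiting values $K^{1/3}$ and $K^{1/2}$ are reached only when $\log n$ is a power of $K$. The exact tradeoff for smaller $n$, dependent records within a subject, and efficient optimization over large filter classes remain open.

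## References

S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 2004.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 2020.

D. Blackwell and J. B. MacQueen. Ferguson distributions via Pólya urn schemes. *Annals of Statistics*, 1973.

A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. *RANDOM*, 2019.

S. Bravyi, A. W. Harrow, and A. Hassidim. Quantum algorithms for testing properties of distributions. *IEEE Transactions on Information Theory*, 2011.

M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. *STOC*, 2018.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

M. Diaz, H. Wang, F. P. Calmon, and L. Sankar. On the robustness of information-theoretic privacy measures and mechanisms. *IEEE Transactions on Information Theory*, 2020.

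H. Edwards and A. Storkey. Censoring representations with an adversary. *ICLR*, 2016.

C. Feutry, P. Piantanida, Y. Bengio, and P. Duhamel. Learning anonymized representations with adversarial neural networks. arXiv:1802.09386, 2018.

X. Gitiaux and H. Rangwala. Learning smooth and fair representations. *AISTATS*, 2021.

J. Hamm. Minimax filter: Learning to preserve privacy from inference attacks. *Journal of Machine Learning Research*, 2017. arXiv:1610.03577.

X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory*, 2022.

I. Issa, A. B. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.

R. Levi, D. Ron, and R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 2013.

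L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

B. M. L. Srivastava, A. Bellet, M. Tommasi, and E. Vincent. Privacy-preserving adversarial representation learning in ASR: Reality or illusion? *Interspeech*, 2019.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

G. Valiant and P. Valiant. The power of linear estimators. *FOCS*, 2011.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

V. Vovk. On-line confidence machines are well-calibrated. *FOCS*, 2002.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

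M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.
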